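# A SHARP THRESHOLD FOR THE QUADRATIC KNAPSACK PROBLEM WITH RANDOM LINEAR PROFITS ON GRAPHS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

The quadratic knapsack problem is considered when each of its $n$ variables occurs in at most $\Delta$ quadratic terms, for a fixed $\Delta\ge3$. The weights, the capacity and the non-negative quadratic terms are chosen by an adversary. The linear profits are then drawn independently in $[0,1]$, with densities below a fixed bound. Let $q$ bound the probability that a linear profit falls in any interval as long as a quadratic coefficient of its variable. It is shown that if $q<1/(\Delta-1)$ then, with high probability, the best network flow bound is within $O(\log n)$ of the optimum and the problem is solved exactly in polynomial time. If $q>1/(\Delta-1)$ and the density bound is a large enough constant, no polynomial algorithm solves all such problems with probability $2/3$, unless NP = RP.

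## 1. INTRODUCTION.

Let $G=(V,E)$ be a simple graph on $n\ge2$ vertices, called items. In set notation, the *quadratic knapsack problem* of Gallo, Hammer and Simeone ([13]) reads

$$\text{Maximize } f(S)=\sum_{j\in S}p_j+\sum_{ij\in E,\ i,j\in S}c_{ij}\tag{1}$$

subject to

$$a(S)=\sum_{j\in S}a_j\le b,\qquad S\subseteq V.\tag{2}$$

Here $b$ and the $a_j$ are positive integers, $p_j\in[0,1]$, and the $c_{ij}\in[0,1]$ are rational. The problem is strongly NP-hard already on cubic graphs, where it contains minimum bisection ([7]).

Chaillou, Hansen and Mahieu ([10]) proved that the optimal solutions of its Lagrangean relaxation are nested, so that fewer than $n$ maximum flows give the best multiplier. On random problems they found that the bound is close to the optimum and fixes most variables. The same nested solutions drive a recent heuristic for large problems ([16]). We ask how much randomness makes an *exact* method based on this bound polynomial, and answer the question for graphs of bounded degree.

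A *$(\Delta,q,\varphi)$-model* consists of a graph of maximum degree at most $\Delta$, of data $a,b,c$, and of distributions for independent profits $p_j\in[0,1]$. Each $p_j$ has density at most $\varphi$ and satisfies

$$\Pr(t\le p_j\le t+c_{ij})\le q\quad\text{for every real }t\text{ and every edge }ij\text{ at }j.\tag{3}$$

An algorithm receives $G,a,b,c$ and may read the binary digits of the $p_j$. It is not given their distributions.

**Theorem 1.** *Fix $\Delta\ge3$, $\varphi\ge1$ and $q<1/(\Delta-1)$. There are a constant $K$ and a deterministic algorithm such that, for every $(\Delta,q,\varphi)$-model and every $\delta\in(0,1)$, the following hold with probability at least $1-\delta$:*

*(i) the best Lagrangean bound exceeds the optimal value by at most $K\log(n/\delta)$, for all capacities at once;*

*(ii) the algorithm stops within time $(n/\delta)^K$ times a polynomial in the length of $a,b,c$.*

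*Whenever the algorithm stops, its output is an optimal solution of (1)-(2).*

**Theorem 2.** *Fix $\Delta\ge3$ and $q>1/(\Delta-1)$. There is a constant $\varphi$ such that, unless NP = RP, no randomized polynomial algorithm finds an optimal solution with probability at least $2/3$ in every $(\Delta,q,\varphi)$-model. This holds even when all $a_j=1$ and $b=n/2$.*

Thus, for every $\Delta\ge3$, the complexity changes at the percolation threshold of the $\Delta$-regular tree. For example, Theorem 1 applies to profits uniform on $[0,1]$ if all $c_{ij}$ are at most a constant $c<1/(\Delta-1)$, whatever the weights and the graph of that degree.

Theorem 2 concerns the whole class of models and uses particular distributions. The case $q=1/(\Delta-1)$ is left open, and the dense test problems of [10] are not covered.

The closest algorithmic result is that of Beier and Vöcking ([4]), who solve the linear knapsack problem with arbitrary weights and random profits in expected polynomial time. Their bound is also polynomial in $\varphi$, whereas our exponent depends on $\varphi$. Their general theory ([5]) requires a pseudo-polynomial algorithm, which is not available for (1)-(2). For dense random quadratic problems, Schauer ([19]) showed that a greedy solution is asymptotically optimal.

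The relaxation of (1)-(2) is an Ising ground state problem in a random field, whose evolution with a parameter is studied on lattices in [11]. Gamarnik, Goldberg and Weber ([14]) approximate unconstrained problems with random interactions of either sign, when these are of order $\Delta^{-2}$ relative to uniform linear terms. Helmuth et al. ([15]) approximate partition functions in strong random fields. Carlson et al. ([9]) found a sharp threshold for approximate *counting* at fixed magnetization, without random fields. Our reduction has the outline of theirs and of Sly's ([20]), with a different gadget. No corresponding threshold for exact optimization with random profits seems to have been known.

Section 2 shows that the variables left undecided by the flow bound form small connected components. Section 3 turns this into an exact algorithm, and the last section constructs the hard instances. The letter $K$ denotes constants, not always the same, which do not depend on the size of the problem.

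## 2. PROPERTIES OF THE LAGRANGEAN FUNCTION.

In this section and the next, $q<1/(\Delta-1)$. Let

$$h(S,\lambda)=f(S)+\lambda(b-a(S)),\qquad \overline f(\lambda)=\max_{S\subseteq V}h(S,\lambda),$$

and let $\lambda^*$ minimize $\overline f$ over $\lambda\ge0$. The function $h(\cdot,\lambda)$ is supermodular, so its maximizers are closed under union and intersection. We begin with a quantitative form of the inclusion property of [10]. The *increments* of a set function $g$ are the numbers $g(S\cup\{j\})-g(S)$, $j\notin S$.

**Property 1.** *Let $X$ maximize a supermodular function $g$, and let $\eta>0$. If each increment of $g'$ is at least $\eta$ below that of $g$, then for all $S$*

$$g'(S\cap X)\ge g'(S)+\eta|S\setminus X|.$$

*If each is at least $\eta$ above that of $g$, then $g'(S\cup X)\ge g'(S)+\eta|X\setminus S|$.*

*Proof.* In the first case,

$$g'(S)-g'(S\cap X)+\eta|S\setminus X|\le g(S)-g(S\cap X)\le g(S\cup X)-g(X)\le0.$$

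The second case is symmetric. ∎

**Property 2.** *Let $X_0$ and $X_1$ be the smallest and the largest maximizers of $h(\cdot,\lambda^*)$. If the components of $G[X_1\setminus X_0]$ have at most $m$ vertices, some feasible $X$ satisfies $\overline f(\lambda^*)-f(X)\le(\Delta+1)m$.*

*Proof.* The slope of $\overline f$ to the right of $\lambda^*$ is $b-a(X_0)$, so $X_0$ is feasible. If $\lambda^*=0$, take $X=X_0$. Otherwise the slope to the left gives $a(X_1)\ge b$.

The changes in $h(\cdot,\lambda^*)$ caused by adding the components to $X_0$ are additive and non-positive, and their sum is zero. Hence each is zero. Add components one by one for as long as they fit, obtaining a maximizer $X$. Either $a(X)=b$ and there is no gap, or some component $U$ does not fit and

$$\overline f(\lambda^*)-f(X)=\lambda^*(b-a(X))\le\lambda^*a(U)=f(X\cup U)-f(X)\le(\Delta+1)m.\qquad∎$$

Now fix a vector $\theta\in\mathbb R^n$ and a margin $\omega>0$. Let $X^-$ maximize $f(S)-\theta(S)-\omega|S|$ and let $X^+$ maximize $f(S)-\theta(S)+\omega|S|$. These sets are almost surely unique, and $X^-\subseteq X^+$ by Property 1. The items of $D=X^+\setminus X^-$ are called *undecided*.

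For a rooted forest $F$ in $G$, not necessarily spanning, let $e(F)$ and $r(F)$ be the numbers of edges and of roots. Write $F\sqsubseteq\mathcal F$ if every root of $F$ is a root of $\mathcal F$ and every other vertex of $F$ has the same parent in both forests. The next property is the central one. Its proof conditions on an optimal basis, an idea used for other purposes by Dyer, Frieze and McDiarmid ([12]).

**Property 3.** *There is a random rooted forest $\mathcal F$ in $G$, whose vertex set has the distribution of $D$, such that for every rooted forest $F$*

$$\Pr(F\sqsubseteq\mathcal F)\le q^{e(F)}(2\omega\varphi)^{r(F)}.\tag{4}$$

*Proof.* Assign distinct powers of two $u_j,u_{ij}$ to the vertices and edges, so that no non-empty signed sum of them vanishes. Put $w_j=p_j-\theta_j+\frac12\sum_ic_{ij}$. For $y\in[-1,1]^n$ and $\tau\ge0$, define

$$\Lambda_\tau(y)=\sum_jw_jy_j-\omega\sum_j|y_j-\tau u_j|-\frac12\sum_{ij\in E,\ i<j}c_{ij}|y_i-y_j-\tau u_{ij}|.$$

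With $S_t=\{j:y_j>t\}$ we have, up to a term independent of $y$,

$$\Lambda_0(y)=\int_{-1}^1\big(f(S_t)-\theta(S_t)-\omega\,\mathrm{sign}(t)\,|S_t|\big)\,dt.$$

Hence $\Lambda_0$ has a unique maximizer, equal to $1$ on $X^-$, to $0$ on $D$ and to $-1$ elsewhere.

Take $\tau>0$ so small that $\tau$ times the sum of all the $u$'s is below $1/2$. The function $\Lambda_\tau$ is linear on the cells of a subdivision of the cube which does not depend on $p$. So it almost surely has a unique maximizer $y$. Call an edge $ij$, $i<j$, *tight* if $y_i-y_j=\tau u_{ij}$, and call $j$ a *root* if $y_j=\tau u_j$.

By the choice of the $u$'s, the graph of tight edges on $V$ is a forest with at most one root in each tree. Each tree contains a root or a vertex with $y_j=\pm1$. Indeed, $y$ could otherwise be shifted on that tree in both directions with $\Lambda_\tau$ varying linearly. The trees containing a root therefore form a rooted forest $\mathcal F_\tau$ with vertex set $\{j:|y_j|<1/2\}$.

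Fix $F$, with vertex set $W$, and condition on the profits outside $W$. If $F\sqsubseteq\mathcal F_\tau$, the coordinates of $y$ in $W$ have values determined by $F$ and $\tau$. With these coordinates fixed, $\Lambda_\tau$ almost surely has a unique maximizer $\hat y$, and $\hat y$ does not depend on the profits in $W$. So on the event $F\sqsubseteq\mathcal F_\tau$ we have $y=\hat y$, and the whole of $\mathcal F_\tau$ is a forest $\hat{\mathcal F}$ determined by the conditioning.

For $j\in W$, let $T_j$ consist of $j$ and its descendants in $\hat{\mathcal F}$. Shift $\hat y$ slightly up or down on $T_j$. Only one term of $\Lambda_\tau$ can fail to vary linearly: that of the edge from $j$ to its parent $i$, or the term $\omega|y_j-\tau u_j|$ if $j$ is a root. Optimality therefore confines $\sum_{l\in T_j}p_l$ to an interval determined by the conditioning, of length $c_{ij}$ or $2\omega$ respectively.

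Reveal the profits in $W$, taking descendants before ancestors. Each must then fall in a known interval, which happens with probability at most $q$, or at most $2\omega\varphi$ for a root. This proves (4) for $\mathcal F_\tau$.

Along a sequence $\tau\to0$, the vertex set of $\mathcal F_\tau$ converges almost surely to $D$. There are finitely many forests, so a subsequence converges in distribution. Its limit is the required $\mathcal F$. ∎

A component of $G[D]$ may contain many trees of $\mathcal F$. The following count, in the spirit of the tree-graph inequalities of [1], allows for this.

**Property 4.** *There is $z\in(0,1)$, depending only on $\Delta$ and $q$, for which the following holds. Let a random rooted forest $\mathcal F$ satisfy $\Pr(F\sqsubseteq\mathcal F)\le2q^{e(F)}z^{2r(F)}$ whenever $r(F)\le m$. Then the subgraph of $G$ induced by its vertices has a component with at least $m$ vertices with probability at most $Kn(1+z)^{-m}$.*

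*Proof.* As $(\Delta-1)q<1$, some $B>0$ satisfies $q((1+B)^{\Delta-1}-1)<B$. Choose $z$ so small that

$$(q+z)\big((1+z)^2(1+B)^{\Delta-1}-1\big)\le B.\tag{5}$$

Suppose that a given vertex $v$ lies in a component with at least $m$ vertices. Extend the edges of $\mathcal F$ in this component to a spanning tree $\mathcal T$, and call the added edges *bridges*. Take a subtree of $\mathcal T$ with $m$ vertices, including $v$. For each set $A$ of its vertices, called *marks*, let $W_A$ be the smallest subtree of $\mathcal T$ which contains $v$ and $A$ and is closed under taking parents in $\mathcal F$.

Label the marks, roots and bridges of $W_A$. Every leaf other than $v$ is a mark or a root. Deleting the bridges leaves a forest $F\sqsubseteq\mathcal F$ with $r(F)\le m$, and the number of bridges is $r(F)-1$.

Give a labelled tree a weight equal to the product of a factor $z$ for each mark, root and bridge, and a factor $q$ for each other edge. Since $\sum_Az^{|A|}=(1+z)^m$, taking expectations gives

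$$(1+z)^m\Pr(v\text{ is in such a component})\le2\,\Sigma,$$

where $\Sigma$ is the total weight of the labelled subtrees of $G$ containing $v$ in which every leaf other than $v$ is a mark or a root.

Consider the possible branches entered through a given edge, that edge included. The edge contributes $q+z$ and the labels of its far end contribute $(1+z)^2$. This end carries at most $\Delta-1$ further branches, and cannot be an unlabelled leaf. By (5) and induction on the height, these branches have total weight at most $B$. Thus $\Sigma\le(1+z)^2(1+B)^\Delta$, and it remains to sum over $v$. ∎

Fix a power $\beta$ of $1/2$ with $2\beta\le z^2$, and the inverse $\eta$ of an integer with $8\eta\varphi\le\beta$. For $\lambda\ge0$, let $X^\pm_\lambda$ and $D_\lambda$ be the sets defined above with $\omega=4\eta$ and with $\theta_j$ equal to $\lambda a_j$ rounded down to a multiple of $\eta$.

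**Corollary 4.1.** *Let $R\subseteq V$ be a random set, independent of $p$, with $\Pr(U\subseteq R)\le2\beta^{|U|}$ whenever $|U|\le m$. The probability that, for some $\lambda\ge0$, the graph $G[D_\lambda\cup R]$ has a component with at least $m$ vertices is at most $Kn^2(1+z)^{-m}$.*

*Proof.* Fix $\lambda$. Take the forest of Property 3 independently of $R$, and add the items of $R$ outside it as one-vertex trees. Sum over the possible sets of roots of $F$ which arise in this way. For $r(F)\le m$, the enlarged forest $\mathcal F'$ satisfies $\Pr(F\sqsubseteq\mathcal F')\le2q^{e(F)}(2\beta)^{r(F)}$, so Property 4 applies.

An item with $\theta_j\ge\Delta+2$ belongs to neither $X^-_\lambda$ nor $X^+_\lambda$. Hence $D_\lambda$ depends on $\lambda$ only through the vector with coordinates $\min(\theta_j,\Delta+2)$. This vector is non-decreasing in $\lambda$, and so takes at most $1+n(\Delta+2)/\eta$ values. ∎

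By Property 1, every maximizer of $h(\cdot,\lambda)$ lies between $X^-_\lambda$ and $X^+_\lambda$. These sets do not depend on $b$. Part (i) of Theorem 1 now follows from Property 2 and Corollary 4.1, with $R=\emptyset$ and $m=O(\log(n/\delta))$.

## 3. AN EXACT ALGORITHM.

Outside the undecided set, an optimal solution will be seen to differ from the Lagrangean one in only $O(\log n)$ items. We do not know which, so we release a sparse set $R$ of further items and try enough sets $R$ to catch them all. This is a form of random separation ([8]). The numerical precision is raised in stages, as in [5].

We use the following result of Naor and Naor ([18]). In time polynomial in $n'$, $2^{k'}$ and $1/\varepsilon$, one can list binary strings of length $n'$ so that every pattern on $i\le k'$ positions has frequency within $\varepsilon$ of $2^{-i}$. Allot $\log_2(1/\beta)$ positions to each item, and put the item in $R$ when they all carry a one. With $\varepsilon=\beta^k/2$ this gives, in time $2^{O(k)}n^{O(1)}$, a list $\mathcal R_k$ of sets whose uniformly chosen member $R$ satisfies

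$$\tfrac12\beta^{|U|}\le\Pr(U\subseteq R)\le2\beta^{|U|}\qquad(|U|\le k).\tag{6}$$

At stage $m$, put

$$\varepsilon_m=(\Delta+1)n2^{-m},\qquad t=2\big((\Delta+1)m+1\big)/\eta,$$

and let $k=O(m)$ be an integer with $k\ge t$ and $(1+z)^k\ge2^m\beta^{-t}$.

**ALGORITHM 1.**

a) *Initialization.* Let $m$ be the smallest integer with $\varepsilon_m\le\eta$.

b) *Rounding.* Round all $p_j$ and $c_{ij}$ down to multiples of $2^{-m}$. Call the resulting objective $\tilde f$.

c) *Maximum flow problems.* Find the best multiplier $\lambda$ for $\tilde f$ by the method of [10]. By two more maximum flows, find a maximizer $Y^-$ of $\tilde f(S)-\lambda a(S)-\eta|S|$ and a maximizer $Y^+$ of $\tilde f(S)-\lambda a(S)+\eta|S|$. Set $C:=Y^+\setminus Y^-$. If $G[C]$ has a component with at least $m$ vertices, go to g).

d) *Release of variables.* Call $R\in\mathcal R_k$ *bad* if $G[C\cup R]$ has a component with at least $k$ vertices. If the proportion of bad sets is at least $\beta^t/2$, go to g).

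e) *Dynamic programming.* For each $R$ which is not bad, find the two best feasible solutions for $\tilde f$ (if there are that many) among those which agree with $Y^-$ outside $C\cup R$.

f) *Optimality test.* If the best solution found in e) exceeds every different one found by more than $\varepsilon_m$, output it and end.

g) *Next stage.* Set $m:=m+1$ and go to b).

*Proof of Theorem 1 (ii).* We first bound the cost of a stage. In step e) the objective is a sum over the components of $G[C\cup R]$, each having fewer than $2^k$ subsets, and it takes $O(n2^m)$ values. Treat the components in turn, keeping the two lightest partial solutions of each value. Stage $m$ thus takes time $2^{O(m)}$ times a polynomial in $n$ and the length of the data.

We next prove correctness. Suppose that step e) is reached, and let $S$ be feasible and within $1$ of the optimum for $\tilde f$. By Property 1, the Lagrangean maximizers for $\tilde f$ at $\lambda$ lie between $Y^-$ and $Y^+$. By Property 2, the Lagrangean value of $S$ is then within $(\Delta+1)m+1$ of the maximum. A second use of Property 1 gives

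$$|S\setminus Y^+|+|Y^-\setminus S|\le t.$$

By (6), a proportion at least $\beta^t/2$ of the sets $R$ contain both these differences. One such set is not bad, so $S$ belongs to one of the problems of step e).

Consequently, if the test f) succeeds, its solution exceeds every other feasible one by more than $\varepsilon_m$ for $\tilde f$. Since $0\le f-\tilde f\le\varepsilon_m$, it is optimal for $f$.

Finally, we bound the probability that stage $m$ fails. The increments of $f$ and $\tilde f$ differ by at most $\eta$. Hence Property 1 gives $X^-_\lambda\subseteq Y^-\subseteq Y^+\subseteq X^+_\lambda$, and $C\subseteq D_\lambda$. By Corollary 4.1, step c) fails with probability at most $Kn^2(1+z)^{-m}$. By the same corollary and Markov's inequality, step d) fails with probability at most

$$2\beta^{-t}Kn^2(1+z)^{-k}\le2Kn^22^{-m}.$$

For step f) we use the isolation inequality (see [5]): in any fixed family of subsets of $n$ items,

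$$\Pr(\text{the two best values differ by at most }y)\le2n\varphi y.\tag{7}$$

Indeed, the two best sets differ in some item $j$. Given the other profits, the best values with and without $j$ are within $y$ of each other only if $p_j$ lies in an interval of length $2y$. Step f) fails only if the two best feasible values of $f$ differ by at most $2\varepsilon_m$, which has probability at most $4n\varphi\varepsilon_m$.

So the algorithm has stopped by a stage $m=O(\log(n/\delta))$ with probability at least $1-\delta/2$. Taking $\delta/2$ in part (i) as well completes the proof. ∎

## 4. HARD INSTANCES ABOVE THE THRESHOLD.

We construct a random graph on which all good Lagrangean solutions are close to one of two sets, one nearly empty and one nearly full. The knapsack constraint will then force a bisection of a family of such graphs.

Put $d=\Delta-1$ and fix a rational $\varepsilon\in(0,1)$ with $(1+\varepsilon)/d\le q$. A *cell* consists of two adjacent vertices, of types $\sigma=+1$ and $\sigma=-1$, each carrying $d$ half-edges called *ports*. A vertex $v$ of type $\sigma$ receives an independent *cost* $k_v$, with

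$$\Pr(k_v=j)=\frac1d\Big(1+\sigma\varepsilon\,\frac{d+1-2j}{d-1}\Big),\qquad j=1,\dots,d.\tag{8}$$

The two costs of a cell have total mean $d+1$. Their opposite biases act like the alternating gates of Valiant's majority formula ([21]).

Take $N$ cells, where $N$ is large and $L=N^{0.95}$ is an even integer, and order their $2dN$ ports uniformly at random. The last $3L$ ports are *terminals*. The others are joined in consecutive pairs. This gives a multigraph $H$ on $2N$ vertices, the *gadget*. For a vertex set $S$, let $e(S)$ count the edges within $S$, let $T(S)$ count its terminals, and let $\partial S$ be the set of edges leaving it. Define

$$g_0(S)=e(S)-\sum_{v\in S}k_v+\tfrac12T(S).$$

We shall often use the bounded differences inequality ([17]). Let $Y$ depend on $O(N)$ independent variables and on one or two independent uniform orderings of $O(N)$ objects. If $Y$ changes by $O(1)$ when one variable is altered or two objects are exchanged, then

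$$\Pr(|Y-\mathbb EY|\ge u)\le2e^{-u^2/(KN)}.\tag{9}$$

A *bonus* at a port adds $1$ to the value of each set containing its vertex. Let $X$ be the largest maximizer of an integer-valued supermodular function. A new bonus at $v$ raises the maximum by $1$ if $v\in X$, and otherwise leaves it unchanged. Likewise, a new edge $uv$ raises it by $1$ if $u,v\in X$, and otherwise leaves it unchanged.

**Property 5.** *In an isolated cell, give each port a bonus independently with probability $x$. Let $\Phi(x)$ be the expected maximum over $S$ of $e(S)-\sum_{v\in S}k_v$ plus the bonuses in $S$. Then, with $w(x)=x(1-x)$,*

$$\Phi(x)=dx^2-\varepsilon^2w(x)^2.$$

*Proof.* By (8), $\Pr(k_v\le j)=j/d+\sigma\varepsilon j(d-j)/(d(d-1))$. So $d$ independent trials of probability $x$ give at least $k_v$ successes with probability $x+\sigma\varepsilon w$. This probability is symmetric in the $d$ trials, and affine in the probability of each. Changing one of them to $x'$ therefore adds $(x'-x)(1+\sigma\varepsilon w')/d$, where $w'$ is the derivative of $w$.

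Withhold the bonus from one port of $v$. Then $v$ is in the largest maximizer exactly when at least $k_v$ of $d$ trials succeed. Of these, $d-1$ are the bonuses at its other ports. The last is the event that its neighbour's bonuses reach that neighbour's cost, which has probability $x-\sigma\varepsilon w$. Summing over the $2d$ ports,

$$\Phi'(x)=d\sum_{\sigma=\pm1}\Big(x+\sigma\varepsilon w-\sigma\varepsilon w\,\frac{1+\sigma\varepsilon w'}d\Big)=2dx-2\varepsilon^2ww'.$$

As $\Phi(0)=0$, the formula follows. ∎

The term $-\varepsilon^2w^2$ excludes sets of intermediate size. The proof adds the edges one at a time, as in [3], and adapts a parameter along the way, as in [2].

**Property 6.** *For every $\gamma\in(0,1)$ there is $\zeta>0$ such that, with probability $1-O(1/N)$, all sets with $\gamma N\le|S|\le(2-\gamma)N$ satisfy $g_0(S)\le-\zeta N$.*

*Proof.* Joining the terminals in pairs changes $g_0$ by $o(N)$, so assume that there are none. Fix a small $\delta>0$ and put $r=\lfloor(1-\delta)dN\rfloor$. To *loosen* an edge is to delete it and give each of its ends a bonus independently with probability $1/2$. Loosen the inner edge of each cell independently with probability $\delta$, and loosen all pairs of ports after the first $r$.

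Let $M$ be the maximum of the modified function. Given $H$ and the costs, this function has mean $g_0(S)+\delta|\partial S|/2+O(1)$ at $S$. Thus

$$\mathbb E\max_S\big(g_0(S)+\tfrac\delta2|\partial S|\big)\le\mathbb EM+O(1).\tag{10}$$

We claim that $\mathbb EM\le K\delta^2N+o(N)$, with $K$ independent of $\delta$.

Define system $(i,j)$ by keeping the loosened edges as they are, but joining only the first $i$ pairs. The next $2(r-i)$ ports are *free*, and the last $j$ of them receive a bonus. Let $M_{i,j}$ be the maximum in this system, let $F_i(j)$ be its mean, and put

$$\Psi_i=\max_{0\le j\le2(r-i)}\Big(F_i(j)-\frac{j^2}{4(r-i)}\Big).$$

We show that $\Psi_{i+1}\le\Psi_i+o(1)$, uniformly while $s=r-i-1\ge N^{0.9}$. Let $j$ attain $\Psi_{i+1}$, and set $\mu=j/(2s)$ and $\ell=\lceil N^{0.7}\rceil$. In system $(i,j)$, consider the free ports without a bonus, and let $\rho$ be the proportion of them lying in the largest maximizer. Given the system, these ports are in uniformly random order. Hence

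$$F_{i+1}(j)\le F_i(j)+\mathbb E\rho^2.\tag{11}$$

Suppose that $j+\ell\le2s$. The choice of $j$ and the inequalities $F_i\le F_{i+1}\le F_i+1$ give

$$F_i(j+\ell)-F_i(j)\le\ell\mu+\frac{\ell^2}{4s}+1=\ell\mu+o(\ell).$$

On the other hand, given system $(i,j)$, the mean of $M_{i,j+\ell}-M_{i,j}$ is at least $\ell\rho$. By (9), each of these two maxima has mean absolute deviation $O(\sqrt N)=o(\ell)$. It follows that $\mathbb E\max(\rho-\mu,0)=o(1)$. If $j+\ell>2s$, the same holds because $\mu=1-o(1)$.

Thus $\mathbb E\rho^2\le\mu^2+o(1)$, and by (11)

$$\Psi_{i+1}\le F_i(j)-(s-1)\mu^2+o(1)=F_i(j)-\frac{j^2}{4(s+1)}+o(1)\le\Psi_i+o(1).$$

Since $F_i(0)\le\Psi_i$ and the last $O(N^{0.9})$ pairs each add at most $1$, we obtain $\mathbb EM=F_r(0)\le\Psi_0+o(N)$.

In system $(0,j)$ the cells are isolated. Put $\mu=j/(2r)$. Up to $O(1/N)$ in total variation, the ports of one cell receive independent bonuses with probability $x=(1-\delta)\mu+\delta/2$. Let $\Phi^\circ$ be the analogue of $\Phi$ for a cell with a loosened inner edge. Then $\Psi_0\le N\max_{0\le\mu\le1}P(\delta,\mu)+O(1)$, where $P$ is the polynomial

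$$P(\delta,\mu)=(1-\delta)\Phi(x)+\delta\Phi^\circ(x)-(1-\delta)d\mu^2.$$

Property 5 gives $P(0,\mu)=-\varepsilon^2w(\mu)^2$. Moreover

$$\frac{\partial P}{\partial\delta}(0,\mu)=-\Phi(\mu)+(\tfrac12-\mu)\Phi'(\mu)+\Phi^\circ(\mu)+d\mu^2.$$

This vanishes at $\mu=0$ and $\mu=1$, since $\Phi^\circ(0)=0$ and $\Phi^\circ(1)=(2d+1)-(d+1)=d$. Therefore $P\le-\varepsilon^2w^2+K\delta w+K\delta^2$, which is at most a constant times $\delta^2$. The claim is proved.

The maximum in (10) is non-negative, so by Markov's inequality it is at most $4K\delta^2N$ with probability at least $2/3$.

Contracting the cells gives the random $2d$-regular multigraph of the pairing model. With probability $1-o(1)$, each set of at most half its vertices is left by a number of edges at least proportional to its size ([6]). A set $S$ which splits $u$ cells has $|\partial S|\ge u$, and differs from a union of cells in $u$ vertices. Hence all the sets in the statement have $|\partial S|\ge\chi N$, for some $\chi>0$ independent of $\delta$.

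Choose $\delta$ so that $2\zeta=\delta\chi/2-4K\delta^2$ is positive. The maximum of $g_0$ over these sets is then at most $-2\zeta N$ with probability at least $1/2$. Applying (9) to this maximum finishes the proof. ∎

We turn to small sets. Given constants $\gamma,\kappa_0>0$, call a connected vertex set $U$ of $H$ *light* if $|U|\le2\gamma N$ and $g_0(U)\ge-\kappa_0|U|$.

**Property 7.** *The constants $\gamma<1/4$, $\kappa_0$ and $s_1$ can be chosen so that:*

*(i) with probability $1-O(1/N)$, every light set has at most $K\log N$ vertices;*

*(ii) a given terminal belongs to a light set of at least $s_1$ vertices with probability at most $1/8$.*

*Proof.* Call a vertex *expensive* if its cost is at least $2$. We first show that, for small $\gamma$ and $\kappa_0$, some $\chi>0$, every vertex $v$ and every $s\le2\gamma N$,

$$\Pr(v\text{ is in a connected set of size }s\text{ with at most }2\kappa_0s\text{ expensive vertices})\le Ke^{-\chi s}.\tag{12}$$

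Fix a set of *marked* step numbers and explore $H$ as follows. At the start, both vertices of the cell of $v$ are *reached*. Each step takes the first unexamined port of a reached vertex and reveals its partner, if it has one. These ports are then examined.

If the step is marked, or the partner's cell was visited before, both vertices of that cell are reached. Otherwise the two costs of the cell are revealed. The partner's vertex is reached if its cost is $1$, and its neighbour in the cell is reached if both costs are $1$.

The number $Q$ of unexamined ports of reached vertices starts at $2d$, and changes by at most $2d$ per step. In the first $\gamma N$ steps, a visited cell is hit with conditional probability $O(\gamma)$. A new cell is entered at either type with equal probability. So the conditional mean change of $Q$ at an unmarked step is at most

$$-1+(d-1)\frac1d+d\,\frac{1-\varepsilon^2}{d^2}+O(\gamma)\le-\frac{\varepsilon^2}{2d}$$

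for small $\gamma$. If at most $2\kappa_0s$ steps are marked and $\kappa_0$ is small, Azuma's inequality shows that the exploration lasts $\lceil s/2\rceil-1$ steps with probability at most $Ke^{-2\chi s}$. Here $\chi$ depends only on $d$ and $\varepsilon$. For small $\kappa_0$ there are at most $e^{\chi s}$ ways to mark these steps.

Now let $U$ be a set as in (12). Mark each step which first enters a cell containing an expensive vertex of $U$. Then every neighbour in $U$ of a reached vertex of $U$ is eventually reached. So the exploration visits at least $s/2$ cells, and (12) follows. The argument is unchanged if we condition on one port of $v$ being a terminal.

We next show that, for small $\gamma$ and a large constant $s_0$, with probability $1-O(1/N)$,

$$e(U)+\tfrac12T(U)\le(1+\kappa_0)|U|\quad\text{for all connected }U\text{ with }s_0\le|U|\le2\gamma N.\tag{13}$$

The probability that some $u$ cells contain at least $(1+\kappa_0/2)u$ joined pairs of ports is at most

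$$(eN/u)^u\,2^{2du}\,(2u/N)^{(1+\kappa_0/2)u}\le\big(K(u/N)^{\kappa_0/2}\big)^u.$$

The sum over $s_0/2\le u\le2\gamma N$ is $O(1/N)$. A set $U$ meeting $u$ cells contains $|U|-u$ inner edges, so outside this event $e(U)\le(1+\kappa_0/2)|U|$.

To count terminals, generate $H$ by pairing all ports and then opening $3L/2$ random pairs. Before the opening there are at most $2N(e\Delta)^s$ connected sets of size $s$. Each receives at least $\kappa_0s$ terminals with probability at most $2^{ds}(L/N)^{\kappa_0s/2}$. Summing over $s\ge s_0$ proves (13).

Under (13), a light set with at least $s_0$ vertices has $\sum_{v\in U}(k_v-1)\le2\kappa_0|U|$. Both assertions now follow by summing (12). ∎

Fix these constants, and take $\zeta$ from Property 6. Choose a rational $\kappa>0$ with

$$2\kappa\le\kappa_0,\qquad4\kappa s_1\le1,\qquad8\kappa\le\zeta.$$

Let the $\xi_v$ be independent and uniform on $[-\kappa,\kappa]$, and put $g(S)=g_0(S)-\sum_{v\in S}\xi_v$. Let $S^-$ maximize $g$ subject to $|S|\le N$, and let $S^+$ maximize it subject to $|S|\ge N$.

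**Property 8.** *There are numbers $A$, $B\ge N/2$ and $\alpha\ge1/4$, depending on $N$ but not on chance, such that with probability $1-O(N^{-0.01})$*

$$g(S^\pm)=A+O(N^{0.51}),\qquad|S^\pm|=N\pm B+O(N^{0.77}),\qquad T(S^\pm)=3L(\tfrac12\pm\alpha)+O(N^{0.77}),$$

*and every set $S$ satisfies*

$$g(S)\le g(S^\sigma)-|S\,\triangle\,S^\sigma|^2/N^{1.02},\tag{14}$$

*where $\sigma=-$ if $|S|\le N$ and $\sigma=+$ otherwise.*

*Proof.* Assume that the events of Properties 6 and 7(i) hold. Sets with $\gamma N\le|S|\le N$ have $g(S)\le-\zeta N/2$, while $g(S^-)\ge0$. So they satisfy (14), and $|S^-|<\gamma N$.

Let $Z$ maximize $\hat g(S)=g_0(S)+2\kappa|S|$ subject to $|S|\le2\gamma N$. This set does not depend on $\xi$, and $|Z|<\gamma N$ by Property 6. Each component $U$ of $H[Z]$ has $\hat g(U)\ge0$. It is therefore light, and has at most $K\log N$ vertices.

If $|S|<\gamma N$, then $\hat g(S\cup Z)\le\hat g(Z)$. Supermodularity gives $\hat g(S\cap Z)\ge\hat g(S)$, whence

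$$g(S\cap Z)\ge g(S)+\kappa|S\setminus Z|.\tag{15}$$

In particular $S^-\subseteq Z$, and $S^-$ is optimal within each component of $Z$.

For such a component $U$, let $y_U$ be the difference between the two best values of $g$ on its subsets. By (7) applied to $\xi$, we have $\Pr(y_U\le y)\le|U|y/\kappa$. So all the $y_U$ exceed $N^{-2}$ with probability $1-O(1/N)$, and $\sum_U\min(1/y_U,N^2)$ has mean $O(N\log N)$. Consequently $\sum_U1/y_U\le N^{1.015}$ with probability $1-O(N^{-0.01})$.

Let $|S|<\gamma N$ and put $y=g(S^-)-g(S)$. By (15), $y$ is at least $\kappa|S\setminus Z|$ plus the sum of the $y_U$ over the components in which $S$ and $S^-$ differ. By the Cauchy-Schwarz inequality there are at most $(yN^{1.015})^{1/2}$ such components. Hence

$$|S\,\triangle\,S^-|^2\le2Ny/\kappa+2(K\log N)^2N^{1.015}y\le N^{1.02}y,$$

which proves (14) for $\sigma=-$.

By (9), $g(S^-)$ is within $N^{0.51}$ of its mean $A$. Let $u(S)$ denote either $|S|$ or $T(S)$, and put $M(\tau)=\max_{|S|\le N}(g(S)+\tau u(S))$. By (14),

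$$M(\tau)-M(0)=\tau u(S^-)+O(\tau^2N^{1.02}).$$

Take $\tau=N^{-1/4}$ and apply (9) to both maxima. It follows that $u(S^-)$ is within $O(N^{0.77})$ of a non-random number. This defines $B$ and $\alpha$, and $B\ge N/2$ because $\gamma<1/4$.

With probability $1-o(1)$, the ball of radius $s_1$ around a given terminal is a tree with no other terminal. A connected set $U$ in it with $|U|<s_1$ has $\hat g(U)\le-\frac12+2\kappa|U|<0$, and so is not a component of $Z$. By Property 7(ii), the terminal lies in $S^-$ with probability at most $1/8+o(1)$. Thus $\alpha\ge1/4$.

Finally, let $W$ be the vertex set of $H$. The function $S\mapsto g(W\setminus S)-g(W)$ is the function $g$ for the costs $\Delta-k_v$ and the perturbations $-\xi_v$. By (8), it has the distribution of $g$ once the two vertices of each cell are exchanged. Also $\mathbb Eg(W)=0$, so $g(W)=O(N^{0.51})$ by (9). The statements on $S^+$ thus follow from those on $S^-$. ∎

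*Proof of Theorem 2.* Minimum bisection is NP-hard on cubic graphs ([7]). Let $\Gamma$ be a cubic graph with a large number $\nu$ of vertices, and put $N=\nu^{1000}$. Take an independent gadget for each vertex of $\Gamma$. Divide its terminals, in their order, into three groups of $L$, one for each incident edge. For each edge of $\Gamma$, join the two corresponding groups term by term by *links*.

Give the links the coefficient $J=N^{-0.15}$, merging parallel ones by addition, and give the edges of the gadgets the coefficient $1$. Delete the loops and repeated edges of the gadgets. Their expected number is $O(\nu)$, so with probability $1-o(1)$ this changes all values by at most $\nu\sqrt N$. Set

$$p_v=\Delta-k_v-\xi_v+\tfrac12T(\{v\}),\qquad a_v=1,\qquad b=\nu N=n/2.$$

Given the graph, the $p_v$ are independent, lie in $(0,2\Delta]$ and have densities at most $1/(2\kappa)$. For almost every $\xi_v$, at most one value of $k_v$ puts $p_v$ in a given interval of length $1$. So this interval has probability at most $(1+\varepsilon)/d\le q$. Dividing the objective by $2\Delta$ therefore gives a $(\Delta,q,\varphi)$-model with $\varphi=\Delta/\kappa$. We continue in the undivided scale.

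With probability $1-o(1)$, Property 8 holds in all gadgets. Given the gadgets, their terminals are in uniformly random order. So by (9) we may also assume that, for every edge $ii'$ of $\Gamma$ and all signs $\sigma,\sigma'$, the number of links between $S_i^\sigma$ and $S_{i'}^{\sigma'}$ is

$$L(\tfrac12+\sigma\alpha)(\tfrac12+\sigma'\alpha)+O(N^{0.77}).$$

For $\sigma\in\{\pm1\}^\nu$, let $S^\sigma$ be the union of the sets $S_i^{\sigma_i}$. Suppose that $\sigma$ is a bisection, cutting $\mathrm{cut}(\sigma)$ edges. In the total number of links within $S^\sigma$, the terms linear in $\sigma$ cancel because $\Gamma$ is regular. Since $JL=N^{0.8}$,

$$f(S^\sigma)=C-2\alpha^2N^{0.8}\,\mathrm{cut}(\sigma)+O(\nu N^{0.77}),\tag{16}$$

with $C$ independent of $\sigma$. Moreover $|S^\sigma|=b+O(\nu N^{0.77})$. Removing any excess items gives a feasible set whose value still satisfies (16).

Now let $S$ be optimal. All profits are positive, so $|S|=b$. Let $S_i$ be its part in gadget $i$, and put $\sigma_i=-1$ if $|S_i|\le N$ and $\sigma_i=+1$ otherwise. All the links together are worth $O(\nu N^{0.8})$. Comparing $S$ with any of the feasible sets just found, and using (14), we get

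$$\sum_i|S_i\,\triangle\,S_i^{\sigma_i}|^2=O(\nu N^{1.82}),\qquad\text{hence}\qquad|S\,\triangle\,S^\sigma|=O(\nu N^{0.91}).$$

But $|S^\sigma|=b+B\sum_i\sigma_i+O(\nu N^{0.77})$ and $B\ge N/2$. So $\sigma$ is a bisection.

Passing from $S^\sigma$ to $S$ does not increase $g$ in any gadget, and gains at most $O(J\nu N^{0.91})=O(\nu N^{0.76})$ on the links. The sizes of the two sets differ by $O(\nu N^{0.77})$. Thus $f(S)$ is at most the right-hand side of (16). Since $\alpha\ge1/4$ and $\nu N^{0.77}=o(N^{0.8})$, the bisection $\sigma$ is minimum.

The graph, and polynomially many digits of the profits, can be sampled in polynomial time with negligible error. An algorithm as in Theorem 2 would therefore give a minimum bisection of $\Gamma$ with probability at least $2/3-o(1)$. The size of a bisection can be checked, so this implies NP = RP. ∎
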